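\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Sharp Bounds for Compactly Supported Extensions of Spectral Barron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel and Xu proved that a function in the variation space of decaying Fourier modes on a bounded domain $\Omega\subset\R^d$ has integrable extensions whose spectral Barron norm exceeds its variation norm by a factor arbitrarily close to one. We determine how much of this survives when the extension must vanish outside a dilate $R\Omega$. For the ball and order zero, the best constant is $((R+1)/(R-1))^{(d-1)/2}$ up to an absolute factor, and it tends to $\cosh t$ when $R=d/t$ and $d\to\infty$. A constant independent of the dimension is therefore possible exactly when $R\gtrsim d$. For the cube the threshold is $\sqrt d$, and no domain does better. For a general symmetric convex domain we characterize the threshold, up to logarithms, by the volume ratios of its sections.
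\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain and let $s\ge0$. The spectral dictionary of order $s$ is
\[
 \F_s=\{(1+|\xi|)^{-s}e^{i\xi\cdot x}:\ \xi\in\R^d\}\subset L^2(\Omega).
\]
Its variation norm $\|\cdot\|_{\F_s}$ is the gauge of its closed absolutely convex hull, taken with complex coefficients. The functions of finite norm form the variation space $\mathcal K(\F_s)$. For a function on all of $\R^d$ we write
\[
 g(x)=\int_{\R^d}\hat g(\xi)e^{i\xi\cdot x}d\xi,\qquad
 \|g\|_{A_s}=\int_{\R^d}(1+|\xi|)^s|\hat g(\xi)|d\xi,\qquad \|g\|_A=\|g\|_{A_0}.
\]
These spectral Barron norms control the error of approximation by shallow neural networks \cite{barron}. Siegel and Xu \cite[Theorem 4]{sx} proved the identity
\begin{equation}\label{sx-identity}
 \|f\|_{\F_s}=\inf\{\|f_e\|_{A_s}:\ f_e\in L^1(\R^d),\ f_e|_\Omega=f\}.
\end{equation}
(They place a factor $2\pi$ in the exponent. Dropping it preserves \eqref{sx-identity} and changes the norms by a factor of at most $(2\pi)^s$.) The key to their proof is a cutoff lemma \cite[Lemma 4]{sx}, which gives an integrable $\phi$ with $\phi=1$ on $\Omega$ and $\|\phi\|_{A_s}\le1+\epsilon$.

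No constant depending on the dimension appears in \eqref{sx-identity}. However, nothing is said about how far the extension spreads, and this matters as soon as one wants to expand it in a Fourier series. Compactly supported cutoffs are used for this purpose in \cite[Lemma 2]{sxhigh}, with a constant which is exponential in $d$, and in \cite{voigtlaender}, where the dependence on $d$ is not studied. We ask to what extent \eqref{sx-identity} can be improved to include control of the support.

Unless stated otherwise, $\Omega$ will be a convex body with $\Omega=-\Omega$. For $R>1$, let $E_s(\Omega,R)$ be the infimum of the constants $C$ such that every $f\in\mathcal K(\F_s)$ has an extension satisfying
\[
 f_e=0\ \text{ outside } R\Omega,\qquad \|f_e\|_{A_s}\le C\|f\|_{\F_s}.
\]
For $M>1$ we also define the critical radius $R_M(\Omega)=\inf\{R>1:E_0(\Omega,R)\le M\}$.

The classical de la Vall\'ee Poussin construction, a convolution of two indicator functions \cite[Theorem 2.6.1]{rudin}, gives
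\begin{equation}\label{classical}
 E_0(\Omega,R)\le\Big(\frac{R+1}{R-1}\Big)^{d/2}.
\end{equation}
The closest high-dimensional lower bound that we know of is due to Wojtowytsch \cite{woj}. He showed that the ReLU Barron semi-norm of a function which is $1$ on the unit ball $B^d$ and $0$ outside a fixed dilate grows exponentially with $d$. This implies exponential growth of $E_s(B^d,R)$ when $R$ is fixed and $s\ge2$. In the other regime, where $d$ is fixed and $R\to1$, the problem is related to the Lebesgue constants of spherical partial sums, which grow with exponent $(d-1)/2$ (see \cite{liflyand}).

Our first contribution is to determine $E_s(B^d,R)$ uniformly in both parameters. We prove that
\begin{equation}\label{intro-ball}
 E_s(B^d,R)\eqsim_s\Big(1+\frac d{R-1}\Big)^s\Big(\frac{R+1}{R-1}\Big)^{(d-1)/2}
 \qquad\text{for all } R>1,\ d\ge4s+3 .
\end{equation}
Here and below, implied constants depend only on the indicated subscripts. So \eqref{sx-identity} holds on the ball with extensions supported in $RB^d$, up to a constant independent of the dimension, if and only if $R\gtrsim d$. Even for $R=\sqrt d$ the loss is at least of order $e^{\sqrt d}$.

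In the critical range we find the exact constant. For each fixed $t>0$,
\[
 \lim_{d\to\infty}E_0(B^d,d/t)=\lim_{d\to\infty}\ \sup_{\Omega\subset\R^d}E_0(\Omega,d/t)=\cosh t,
\]
whereas \eqref{classical} gives the upper bound $e^t$. In particular, for $s=0$ the cutoff of Siegel and Xu on the ball needs a support of radius $(1+o(1))\,d/\arccosh(1+\epsilon)$, and this radius is enough.

The ball is thus asymptotically the worst domain. At the other extreme we show that
\[
 \log E_0(\Omega,R)\ge\frac{d}{15R^2}\ \text{ for every }\Omega,\qquad
 \log E_0([-1,1]^d,R)\eqsim\frac d{R^2}\ \text{ for }R\ge2 .
\]

Finally, we identify the geometric quantity which places $R_M(\Omega)$ between $\sqrt d$ and $d$. The volume ratio of a $k$-dimensional convex body $K$ is $\vr(K)=(|K|/|\mathcal E|)^{1/k}$, where $\mathcal E\subset K$ is the ellipsoid of largest volume. Put
\begin{equation}\label{varrho}
 \varrho(\Omega)=\sup_{V}\frac{\dim V}{\vr(\Omega\cap V)},
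\end{equation}
where $V$ runs over the non-zero subspaces of $\R^d$. We prove that
\[
 \varrho(\Omega)\lesssim_M R_M(\Omega)\lesssim_M\varrho(\Omega)\log^{5/2}(2d).
\]
If the cutoff is measured by its $L^1$ norm instead of its radius, we obtain matching bounds with no logarithm.

Section \ref{sec-basic} reduces the problem to cutoff functions and proves a reproducing formula. Section \ref{sec-ball} proves \eqref{intro-ball}, where the lower bound comes from testing against a product of Bessel functions of the first and second kind. Section \ref{sec-extremal} treats the extremal domains and Section \ref{sec-convex} treats general convex bodies. We close with some open questions.

\section{Basic Properties of $E_s(\Omega,R)$}\label{sec-basic}

We call a continuous function $\phi$ a \emph{cutoff for $(\Omega,R)$} if $\|\phi\|_A<\infty$, $\phi=1$ on $\Omega$, and $\phi=0$ outside $R\Omega$. We will often use the elementary inequalities
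\begin{equation}\label{elementary}
 \|g\|_{L^\infty}\le\|g\|_A,\qquad \|gh\|_{A_s}\le\|g\|_{A_s}\|h\|_{A_s},\qquad \|u*v\|_A\le\|u\|_{L^2}\|v\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem-cutoff}
The constant $E_s(\Omega,R)$ is the infimum of $\|\phi\|_{A_s}$ over all cutoffs for $(\Omega,R)$. Moreover, $E_0(\Omega,R)$ is invariant under invertible linear maps, and $E_0(\Omega\cap V,R)\le E_0(\Omega,R)$ for every subspace $V$.
\end{lemma}
\begin{proof}
The function $1$ belongs to $\F_s$, and its admissible extensions are cutoffs. Conversely, given a cutoff $\phi$ and $f\in\mathcal K(\F_s)$, multiply a nearly optimal extension from \eqref{sx-identity} by $\phi$ and use \eqref{elementary}. For the last two claims, $\|\cdot\|_A$ is invariant under linear changes of variable, and the Fourier transform of $\phi|_V$ is obtained by integrating $\hat\phi$ along $V^\perp$.
\end{proof}

Apart from Theorem \ref{thm-cube}, all of our lower bounds use the condition $\phi=1$ through the following formula.

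\begin{lemma}\label{lem-reproducing}
Suppose that $\|\phi\|_A<\infty$ and $\phi=1$ on $B^d$. Let $F$ be an even entire function with $|F(z)|\le Ce^{|\im z|}$. Then
\begin{equation}\label{reproducing}
 \int_{\R^d}F(|\xi|)\hat\phi(\xi)d\xi=F(0).
\end{equation}
In particular, for every $\rho>0$,
\begin{equation}\label{low-frequency}
 \cosh\rho\le\|\phi\|_A+\cosh\rho\int_{|\xi|\le\rho}|\hat\phi(\xi)|d\xi .
\end{equation}
\end{lemma}
\begin{proof}
Let $0<\lambda<1$. The function $\zeta\mapsto F(\lambda\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^d$, and $|\im\sqrt{\zeta\cdot\zeta}|\le|\im\zeta|$. By the Paley--Wiener--Schwartz theorem, $F(\lambda|\xi|)=\langle T,e^{i\xi\cdot x}\rangle$ for a distribution $T$ supported in $\lambda B^d$. Let $\phi_\delta$ be the convolution of $\phi$ with a standard mollifier of radius $\delta<1-\lambda$. Then $\phi_\delta=1$ near the support of $T$, so
\[
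 \int F(\lambda|\xi|)\hat\phi_\delta(\xi)d\xi=\langle T,\phi_\delta\rangle=\langle T,1\rangle=F(0).
\]
Letting $\delta\to0$ and then $\lambda\to1$ gives \eqref{reproducing} by dominated convergence.

For \eqref{low-frequency} take $F(z)=\cos\sqrt{z^2-\rho^2}$, the classical entire analogue of the Chebyshev polynomials. It satisfies $F(0)=\cosh\rho$, $|F|\le\cosh\rho$ on $[0,\rho]$, and $|F|\le1$ on $[\rho,\infty)$.
\end{proof}

When $\Omega=B^d$, taking real parts and averaging over $O(d)$ shows that it suffices to consider real radial cutoffs. For these $\hat\phi(\xi)=p(|\xi|)$, where $p(z)=\hat\phi(z,0,\dots,0)$ is even, entire, real on $\R$, and satisfies $|p(z)|\le Ce^{R|\im z|}$. We define the \emph{profile} of $\phi$ to be the function of one variable
\[
 \psi(r)=\int_{\R^d}\cos(r|\xi|)\hat\phi(\xi)d\xi .
\]
Polar coordinates and \eqref{reproducing} give
\begin{equation}\label{profile}
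 \hat\psi(t)=\tfrac12|S^{d-1}|\,|t|^{d-1}p(t),\qquad \|\psi\|_{A_s}=\|\phi\|_{A_s},\qquad \psi=1\text{ on }[-1,1].
\end{equation}
The profile allows us to gain smoothness at a cost which does not depend on $d$.

\begin{lemma}\label{lem-smoothing}
For $0<\epsilon\le1$ and $R>1$ we have $E_s(B^d,e^\epsilon R)\lesssim_s\epsilon^{-s}E_0(B^d,R)$.
\end{lemma}
\begin{proof}
Fix a smooth probability density $\eta$ with compact support in $(0,1)$. If $\phi$ is a real radial cutoff for $(B^d,R)$ with profile $\psi$, then $\int\phi(e^{-\epsilon\tau}x)\eta(\tau)d\tau$ is a cutoff for $(B^d,e^\epsilon R)$. Its profile is the smooth function $\psi_\epsilon(r)=\int\psi(e^{-\epsilon\tau}r)\eta(\tau)d\tau$. With $D=r\,d/dr$ we have
\[
 D^j\psi_\epsilon(r)=\epsilon^{-j}\int\psi(e^{-\epsilon\tau}r)\eta^{(j)}(\tau)d\tau,
 \qquad\text{so}\qquad \|D^j\psi_\epsilon\|_A\lesssim_j\epsilon^{-j}\|\psi\|_A .
\]
Let $n=\lfloor s\rfloor+1$, and fix a smooth function $\chi$ on $\R$ which equals $r^{-n}$ for $|r|\ge1$. Then $\chi\in H^1(\R)$, so $\|\chi\|_A<\infty$. Since $\psi_\epsilon$ is constant on $[-1,1]$,
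\[
 \psi_\epsilon^{(n)}=\chi\cdot D(D-1)\cdots(D-n+1)\psi_\epsilon\quad\text{on }\R .
\]
Hence $\int|t|^n|\hat\psi_\epsilon|\lesssim_s\epsilon^{-n}\|\psi\|_A$. We conclude using \eqref{profile} and $(1+|t|)^s\lesssim_s\epsilon^{-s}(1+|\epsilon t|^n)$.
\end{proof}

\section{Characterization of $E_s(B^d,R)$}\label{sec-ball}

Our main result is the following.

\begin{theorem}\label{thm-ball}
For all $d\ge3$ and $R>1$,
\begin{equation}\label{ball-zero}
 \frac18\Big(\frac{R+1}{R-1}\Big)^{(d-1)/2}\le E_0(B^d,R)\le3\Big(\frac{R+1}{R-1}\Big)^{(d-1)/2}.
\end{equation}
If $s>0$ and $d\ge4s+3$, then \eqref{intro-ball} holds.
\end{theorem}

The proof needs a bound on Bessel functions which is uniform in the order. Let $\nu=d/2-1\ge1/2$, let $H_\nu=J_\nu+iY_\nu$ be the Hankel function, and put $N(z)=\frac{\pi z}2|H_\nu(z)|^2$ for $z>0$. We use two facts from \cite[\S\S13.73--13.74]{watson}. The first is Nicholson's formula, valid for every real order,
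\begin{equation}\label{nicholson}
 |H_\nu(z)|^2=\frac8{\pi^2}\int_0^\infty K_0(2z\sinh u)\cosh(2\nu u)du,\qquad K_0(x)=\int_0^\infty e^{-x\cosh v}dv .
\end{equation}
The second is that $N$ is non-increasing when $\nu\ge1/2$.

\begin{lemma}\label{lem-bessel}
We have $\pi z|H_\nu(z)J_\nu'(z)|\le4$ for all $z>0$. Moreover, if $\gamma=(d-3)/4>0$, then $z^{2\gamma}N(z)$ is non-increasing on $(0,\gamma]$.
\end{lemma}
\begin{proof}
Write $J_\nu=m\sin\vartheta$ and $Y_\nu=-m\cos\vartheta$, with $m=|H_\nu|$ and $\vartheta(0+)=0$. The Wronskian identity $J_\nu Y_\nu'-Y_\nu J_\nu'=2/(\pi z)$ says that $\vartheta'=1/N$. Setting $\beta=-2m'/m$ and $\kappa=N\beta/2$, we get
\begin{equation}\label{phase}
 \frac{\pi z}2\,mJ_\nu'=\cos\vartheta-\kappa\sin\vartheta .
\end{equation}
By \eqref{nicholson}, $m^2$ is a positive mixture of decaying exponentials. Thus $\beta>0$ and $m^2$ is log-convex, which gives
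\[
 \frac1{N(x)}\le\frac{2}{N(z)}e^{-\beta(z)(z-x)}\qquad\text{for } z/2\le x\le z .
\]
Since $1/N$ is non-decreasing, $\vartheta(z)\le2\int_{z/2}^zN^{-1}\le4/(N(z)\beta(z))$. In other words, $\kappa\vartheta\le2$. If $\vartheta\le\pi/2$, then \eqref{phase} is a difference of two numbers in $[0,2]$. If $\vartheta\ge\pi/2$, its modulus is at most $\sqrt{1+\kappa^2}\le\sqrt{1+16/\pi^2}<2$. This proves the first claim.

Next, $H_\nu'=H_{\nu-1}-(\nu/z)H_\nu$, and $|H_{\nu-1}|\le|H_\nu|$ by \eqref{nicholson}. Hence $m'/m\le1-\nu/z$, and so $N'/N\le2-4\gamma/z\le-2\gamma/z$ for $z\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ball}]
Put $a=(R+1)/2$ and $b=(R-1)/2$, so that $a-b=1$ and $a+b=R$.

\emph{Lower bounds.} Let $\phi$ be a real radial cutoff with $\hat\phi(\xi)=p(|\xi|)$. For $t>0$ define
\[
 F_\pm(t)=\frac{\pi t}2\sqrt{ab}\,\big[J_\nu(at)Y_\nu'(bt)\pm Y_\nu(at)J_\nu'(bt)\big].
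\]
We will see that $F_-$ only detects the values of $\phi$ on $B^d$, that $F_+$ only detects its values outside $RB^d$, and that $F_--F_+$ is bounded by an absolute constant.

We start with $F_-$. By the Wronskian identity, $F_-(t)=\sqrt{a/b}\,y(a)$, where
\[
 y''+\frac1ry'+\Big(t^2-\frac{\nu^2}{r^2}\Big)y=0,\qquad y(b)=1,\quad y'(b)=0 .
\]
So $F_-$ extends to an even entire function of $t$. The function $w=\sqrt r\,y$ satisfies
\[
 w(r)=w(b)\cos(t(r-b))+w'(b)\frac{\sin(t(r-b))}t+\int_b^r\frac{\sin(t(r-x))}t\,\frac{\nu^2-1/4}{x^2}\,w(x)dx .
\]
Gronwall's inequality and $a-b=1$ give $|F_-(t)|\le C_{d,R}\,e^{|\im t|}$. For $t=0$ the solution is $y=\cosh(\nu\log(r/b))$. Lemma \ref{lem-reproducing} now yields
\begin{equation}\label{F-minus}
 \int F_-(|\xi|)\hat\phi(\xi)d\xi=\sqrt{a/b}\,\cosh(\nu\log(a/b))\ge\tfrac12(a/b)^{(d-1)/2}.
\end{equation}

For $F_+$, consider $W(z)=z^dH_\nu(az)H_\nu'(bz)$ on the half-plane $0\le\arg z\le\pi$. It is analytic in the interior. It is $O(|z|)$ at the origin, because $d-2\nu-1=1$. The asymptotics of the Hankel function at infinity and $a+b=R$ give
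\[
 |W(z)|\le C_{d,R}(1+|z|)^{d-1}e^{-R\im z}.
\]
Thus $Wp$ is continuous and $O((1+|z|)^{d-1})$ on the closed half-plane. It is integrable on $\R$ since $\|\phi\|_A<\infty$. Applying Cauchy's theorem to $(1-i\delta z)^{-d-1}W(z)p(z)$ and letting $\delta\downarrow0$, we find $\int_\R Wp=0$.

For $t>0$ the connection formula $H_\nu(te^{i\pi})=-e^{-i\pi\nu}\overline{H_\nu(t)}$ and its derivative, together with $e^{-2\pi i\nu}=(-1)^d$, show that $W(-t)=-\overline{W(t)}$. Since $p$ is even, it follows that $\int_0^\infty p\im W=0$. But $t^{d-1}F_+(t)=\frac\pi2\sqrt{ab}\,\im W(t)$, and therefore
\begin{equation}\label{F-plus}
 \int F_+(|\xi|)\hat\phi(\xi)d\xi=0 .
\end{equation}

Finally, Lemma \ref{lem-bessel} and the monotonicity of $N$ give
\begin{equation}\label{difference}
 |F_-(t)-F_+(t)|=\pi t\sqrt{ab}\,|Y_\nu(at)J_\nu'(bt)|\le4\sqrt{N(at)/N(bt)}\le4 .
\end{equation}
Subtracting \eqref{F-plus} from \eqref{F-minus} proves the lower bound in \eqref{ball-zero}.

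Now let $s>0$ and $\gamma=(d-3)/4\ge s$, so that $\gamma\eqsim_sd$. When $bt\le\gamma$ we apply the second part of Lemma \ref{lem-bessel} between $bt$ and $\min(at,\gamma)$. When $bt>\gamma$ we use only $N(at)\le N(bt)$. In both cases
\[
 \sqrt{N(at)/N(bt)}\le\max\big\{(b/a)^\gamma,\ \min(1,bt/\gamma)^\gamma\big\}.
\]
Bernoulli's inequality gives $(b/a)^\gamma=(1+1/b)^{-\gamma}\le(1+\gamma/(sb))^{-s}$. Also
\[
 \min(1,bt/\gamma)^\gamma\le\min(1,bt/\gamma)^s\le(1+t)^s(1+\gamma/b)^{-s}.
\]
So \eqref{difference} improves to $|F_-(t)-F_+(t)|\lesssim_s(1+t)^s(1+d/(R-1))^{-s}$. This gives the lower bound in \eqref{intro-ball}.

\emph{Upper bounds.} Take the cutoff $\phi=|bB^d|^{-1}\,1_{aB^d}*1_{bB^d}$. Let $Z$ be a random vector whose density $P$ is proportional to $|\widehat{1_{B^d}}|^2$. By Plancherel's theorem,
\[
 |\hat\phi(\xi)|=(a/b)^{d/2}\big(a^dP(a\xi)\big)^{1/2}\big(b^dP(b\xi)\big)^{1/2}.
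\]
We apply the Cauchy--Schwarz inequality with the weight $\omega(\xi)=1-\exp(-b^2|\xi|^2/(2d^2))$ to get
\begin{equation}\label{weighted-cs}
 \|\phi\|_A^2\le(a/b)^d\ \Ex[\omega(Z/a)]\ \Ex[\omega(Z/b)^{-1}].
\end{equation}
For $h\in\R^d$ we have
\[
 1-\Ex\cos(h\cdot Z)=\frac{|B^d\setminus(B^d+h)|}{|B^d|}\le\frac{|B^{d-1}|}{|B^d|}|h|\le\sqrt d\,|h| .
\]
Averaging over $h=bG/(ad)$, where $G$ is a standard Gaussian vector, gives $\Ex[\omega(Z/a)]\le b/a$.

Next, $\Ex|Z|^{-2}$ is the mean over $B^d$ of the Newtonian potential $(-\Delta)^{-1}1_{B^d}$, which equals $\frac1{2(d-2)}-\frac{|x|^2}{2d}$ there. Hence $\Ex|Z|^{-2}=2/(d^2-4)$. Since $(1-e^{-x})^{-1}\le1+1/x$,
\[
 \Ex[\omega(Z/b)^{-1}]\le1+\frac{4d^2}{d^2-4}<9 .
\]
Substituting into \eqref{weighted-cs} proves the upper bound in \eqref{ball-zero}.

For $s>0$ take $\epsilon=\frac12(1+d/(R-1))^{-1}$ and $R'=e^{-\epsilon}R$. Then $e^\epsilon-1\le2\epsilon\le(R-1)/d$. It follows that $R'>1$ and
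\[
 \frac{R'+1}{R'-1}=\frac{R+e^\epsilon}{R-e^\epsilon}\le\frac{d+1}{d-1}\cdot\frac{R+1}{R-1}.
\]
Thus $E_0(B^d,R')\le3e\,(a/b)^{(d-1)/2}$, and Lemma \ref{lem-smoothing} completes the proof.
\end{proof}

\section{Extremal Properties of the Ball and the Cube}\label{sec-extremal}

Theorem \ref{thm-ball} does not say when the constant is close to $1$, as it is in \eqref{sx-identity}. The next result settles this for $s=0$.

\begin{theorem}\label{thm-cosh}
For every $t>0$,
\[
 \lim_{d\to\infty}E_0(B^d,d/t)=\lim_{d\to\infty}\ \sup_{\Omega\subset\R^d}E_0(\Omega,d/t)=\cosh t,
\]
where the supremum is over symmetric convex bodies. Consequently, for fixed $M>1$, both $R_M(B^d)$ and $\sup_\Omega R_M(\Omega)$ equal $(1+o(1))\,d/\arccosh M$.
\end{theorem}
\begin{proof}
Let $R=d/t$. For the upper bound we replace the two indicator functions in \eqref{classical} by two interlacing staircases. Fix an integer $k$, let $d$ be large, and for $1\le j\le2k$ set
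\[
 r_j=R/2-j,\qquad u_j=|r_j\Omega|^{-1/2}\,1_{r_j\Omega}.
\]
If $j>l$, then $\Omega-r_j\Omega\subset r_l\Omega$. So $u_j*u_l$ is constant on $\Omega$, with value $\langle u_j,u_l\rangle=(r_j/r_l)^{d/2}$. It also vanishes outside $R\Omega$. Let $u$ be the sum of the $u_j$ with $j$ odd and $v$ the sum of those with $j$ even. Then $u*v/\langle u,v\rangle$ is a cutoff for $(\Omega,R)$, and by \eqref{elementary}
\[
 E_0(\Omega,R)\le\frac{\|u\|_{L^2}\|v\|_{L^2}}{\langle u,v\rangle}.
\]
The right hand side does not depend on $\Omega$. As $d\to\infty$ we have $\langle u_j,u_l\rangle\to e^{-t|j-l|}$. Summing geometric series, $\|u\|_{L^2}^2$ and $\|v\|_{L^2}^2$ tend to $k\coth t+O_t(1)$, while $\langle u,v\rangle$ tends to $k/\sinh t+O_t(1)$. Letting $k\to\infty$ gives the upper bound $\cosh t$.

For the lower bound we use that in odd dimensions the profile has many vanishing moments. The same mechanism is used for ReLU networks in \cite{woj}. Let $n\in\{d-2,d-1\}$ be even. By Lemma \ref{lem-cutoff} it suffices to consider a real radial cutoff $\phi$ for $(B^{n+1},R)$. By \eqref{profile}, $\hat\psi(\tau)$ is a constant multiple of the entire function $\tau^np(\tau)$. Hence $\psi$ is supported in $[-R,R]$ and is orthogonal to all polynomials of degree less than $n$. Moreover $|\psi|\le\|\phi\|_A$.

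Fix $0<\rho<t$ and choose $\alpha>0$ with $(\rho/t)\sinh\alpha<\alpha$. For $|\tau|\le\rho$, the function $x\mapsto e^{-i\tau Rx}$ is bounded by $e^{\rho R\sinh\alpha}$ inside the ellipse with foci $\pm1$ and semi-axes $\cosh\alpha$ and $\sinh\alpha$. By Bernstein's theorem \cite[Theorem 8.2]{trefethen}, its uniform distance on $[-1,1]$ from the polynomials of degree less than $n$ is at most
\[
 \delta_d=\frac{2}{1-e^{-\alpha}}\exp(\rho R\sinh\alpha-n\alpha),
\]
which decays exponentially in $d$. Thus $|\hat\psi(\tau)|\le R\delta_d\|\phi\|_A$ for $|\tau|\le\rho$, and
\[
 \int_{|\xi|\le\rho}|\hat\phi|=\int_{-\rho}^\rho|\hat\psi|\le2\rho R\delta_d\|\phi\|_A .
\]
Now \eqref{low-frequency} gives $\cosh\rho\le(1+o(1))\|\phi\|_A$, uniformly in $\phi$, and we let $\rho\uparrow t$. The statement about $R_M$ follows since $E_0$ is non-increasing in $R$.
\end{proof}

We turn to the opposite extreme. Here the lower bound applies to every domain and to every function.

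\begin{theorem}\label{thm-cube}
Let $\Omega$ be any bounded domain and let $R\ge1$. If $g$ vanishes outside a set of measure at most $R^d|\Omega|$, then
\begin{equation}\label{universal}
 \|g\|_A\ge\exp\Big(\frac d{15R^2}\Big)\Big(\frac1{|\Omega|}\int_\Omega|g|^2\Big)^{1/2}.
\end{equation}
In particular, $E_s(\Omega,R)\ge\exp(d/(15R^2))$. On the other hand, for $R\ge2$,
\begin{equation}\label{cube}
 E_s([-1,1]^d,R)\le2^{s/2}\exp(C_sd/R^2).
\end{equation}
\end{theorem}
\begin{proof}
Let $h(\xi)=(2\pi)^d\hat g(2\pi\xi)$. Then $\|h\|_{L^1}=\|g\|_A$ and $\|h\|_{L^\infty}\le\|g\|_{L^1}\le R^d|\Omega|\,\|g\|_A$. For $r\ge2$ with conjugate exponent $q$, the sharp Hausdorff--Young inequality \cite{beckner} states that $\|g\|_{L^r}\le(q^{1/q}r^{-1/r})^{d/2}\|h\|_{L^q}$. Since $q^{1/q}\le e^{1/r}$ and $\|h\|_{L^q}\le\|h\|_{L^1}^{1/q}\|h\|_{L^\infty}^{1/r}$, we obtain
\[
 \Big(\frac1{|\Omega|}\int_\Omega|g|^r\Big)^{1/r}\le\Big(\frac{eR^2}r\Big)^{d/(2r)}\|g\|_A .
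\]
Taking $r=e^2R^2$ and using H\"older's inequality proves \eqref{universal}, because $2e^2<15$.

For \eqref{cube} we follow the tensor product construction of \cite[Lemma 4]{sx}, with the Gaussian replaced by a compactly supported positive definite function. Fix an even $g\in C_c^\infty(-1,1)$ with $\hat g\ge0$ and $g(0)=1$. Fix also $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Then
\[
 \phi_1(x)=g(x/R)+(1-g(x/R))\chi(x)
\]
is a cutoff for $([-1,1],R)$. Since $g'(0)=0$, the second term and each of its derivatives are $O(R^{-2})$, and they are supported in $[-2,2]$. Therefore
\[
 \int(1+\xi^2)^{s/2}|\hat\phi_1(\xi)|d\xi\le\int(1+\xi^2/R^2)^{s/2}\hat g(\xi)d\xi+O_s(R^{-2})\le1+C_sR^{-2}.
\]
Now take $\phi(x)=\prod_j\phi_1(x_j)$ and use $(1+|\xi|)^2\le2\prod_j(1+\xi_j^2)$.
\end{proof}

\section{Characterization of $R_M(\Omega)$ by Volume Ratios}\label{sec-convex}

The cutoff of Siegel and Xu is only required to be integrable. So along with $R_M(\Omega)$ we consider
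\[
 L_M(\Omega)=\inf\Big\{\big(\|\phi\|_{L^1}/|\Omega|\big)^{1/d}:\ \phi=1\text{ on }\Omega,\ \|\phi\|_A\le M\Big\}.
\]

\begin{theorem}\label{thm-convex}
For every symmetric convex body $\Omega\subset\R^d$ and every $M>1$, with $\varrho$ as in \eqref{varrho},
\[
 L_M(\Omega)\eqsim_M\frac d{\vr(\Omega)},\qquad
 \varrho(\Omega)\lesssim_MR_M(\Omega)\lesssim_M\varrho(\Omega)\log^{5/2}(2d).
\]
\end{theorem}

The last inequality needs a geometric lemma. Let $\|\cdot\|_\Omega$ be the norm with unit ball $\Omega$, let $\Omega^\circ$ be the polar body, and let $G$ be a standard Gaussian vector. Recall that $|B^k|^{1/k}\eqsim k^{-1/2}$. We use two results which can be found in \cite[Chapters 1 and 2]{pisier}.
\begin{itemize}
\item Urysohn's inequality: for a convex body $K\subset\R^k$, we have $\Ex\sup_{y\in K}y\cdot G\gtrsim\sqrt k\,(|K|/|B^k|)^{1/k}$.
\item Pisier's inequality: if $\Phi$ is a measurable map from $\R^d$ into the unit ball of a norm $\|\cdot\|$ on $\R^d$, and $S=\Ex[\Phi(G)G^T]$, then $\Ex\|SG\|\lesssim\log(2d)$.
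\end{itemize}
Our way of combining them with an optimality condition is modeled on the treatment of vector balancing in \cite{dntt}.

\begin{lemma}\label{lem-position}
After an invertible linear transformation of $\Omega$, the identity matrix lies in the set $\mathcal S=\operatorname{conv}\{\theta\theta^T:\theta\in\Omega^\circ\}$, and $\ell:=\Ex\|G\|_\Omega\lesssim\varrho(\Omega)\log^{5/2}(2d)$.
\end{lemma}
\begin{proof}
Minimize $\Ex\|Q^{-1/2}G\|_\Omega$ over the positive definite $Q\in\mathcal S$. The minimum is attained, since $\mathcal S$ is compact and the expectation tends to infinity as $Q$ becomes singular. Replacing $\Omega$ by $Q^{1/2}\Omega$, we may assume that the minimizer is $I$.

Let $\Phi$ be the gradient of $\|\cdot\|_\Omega$, which exists almost everywhere and takes values in $\Omega^\circ$. Put $S=\Ex[\Phi(G)G^T]$. This is the Hessian at $0$ of the convex function $x\mapsto\Ex\|x+G\|_\Omega$, so it is symmetric and positive semi-definite. By Euler's identity, $\tr S=\ell$. For $\theta\in\Omega^\circ$, the derivative of the objective along $Q=I+\epsilon(\theta\theta^T-I)$ at $\epsilon=0$ equals $\frac12(\ell-\theta^TS\theta)$, and it must be non-negative. Thus $T=S/\ell$ satisfies
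\[
 \tr T=1,\qquad T^{1/2}B^d\subset\Omega,\qquad \Ex\sup_{x\in\Omega}Tx\cdot G\lesssim\frac{\log(2d)}\ell .
\]
The last bound is Pisier's inequality for the norm $\|\cdot\|_{\Omega^\circ}$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $T$. As they sum to $1$, there is a $k$ with $k\lambda_k\ge1/(1+\log d)$. Let $V$ be the span of the first $k$ eigenvectors. Urysohn's inequality for $T(\Omega\cap V)\subset V$ gives
\[
 \sqrt k\,\lambda_k\,\big(|\Omega\cap V|/|B^k|\big)^{1/k}\lesssim\log(2d)/\ell .
\]
Since $\Omega\cap V$ contains a Euclidean ball of radius $\sqrt{\lambda_k}$, we conclude that
\[
 \frac{\vr(\Omega\cap V)}k\lesssim\frac{\log(2d)}{\ell\,(k\lambda_k)^{3/2}}\lesssim\frac{\log^{5/2}(2d)}\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-convex}]
All of the quantities involved are invariant under invertible linear maps. To estimate $L_M$, assume that $B^d$ is the ellipsoid of largest volume in $\Omega$, so that $|\Omega|^{1/d}\eqsim\vr(\Omega)/\sqrt d$. If $\phi=1$ on $\Omega$ and $\|\phi\|_A\le M$, then \eqref{low-frequency} with $\cosh\rho=2M$ gives
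\[
 \frac12\le\int_{|\xi|\le\rho}|\hat\phi|\le\Big(\frac\rho{2\pi}\Big)^d|B^d|\,\|\phi\|_{L^1}.
\]
Hence $\|\phi\|_{L^1}^{1/d}\gtrsim_M\sqrt d$, which is the lower bound for $L_M$.

For the upper bound we use the parallelepiped of Dvoretzky and Rogers \cite{dr}. By John's theorem there are unit vectors $\theta_j\in\Omega^\circ$ and weights $c_j>0$ with $\sum c_j\theta_j\theta_j^T=I$ and $\sum c_j=d$. By the Cauchy--Binet formula, some $d$ of these vectors have squared determinant at least $d!/d^d\ge e^{-d}$. The corresponding slabs $|\theta_j\cdot x|\le1$ intersect in a parallelepiped $\Pi\supset\Omega$ of volume at most $(2\sqrt e)^d$. By \eqref{cube} there is a cutoff $\phi$ for $(\Pi,C_M\sqrt d)$ with $\|\phi\|_A\le M$. It satisfies $\|\phi\|_{L^1}^{1/d}\lesssim_M\sqrt d$, as required.

Next suppose that $E_0(\Omega,R)\le M$, and let $V$ be a non-zero subspace. By Lemma \ref{lem-cutoff} there is a cutoff for $(\Omega\cap V,R)$ of norm at most $2M$. It is bounded by $2M$, so $L_{2M}(\Omega\cap V)\le2MR$. The bound already proved then gives $R\gtrsim_M\dim V/\vr(\Omega\cap V)$. Thus $R_M(\Omega)\gtrsim_M\varrho(\Omega)$.

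It remains to show that $R_M(\Omega)\lesssim_M\ell$ when $\Omega$ is positioned as in Lemma \ref{lem-position}. Note that $\mathcal K(\F_0)$ is a unital Banach algebra, by \cite[Lemma 1]{sx}, \eqref{sx-identity} and \eqref{elementary}. Write $I=\sum c_j\theta_j\theta_j^T$ as a convex combination with $\theta_j\in\Omega^\circ$. Fix $\chi\in C_c^\infty(\R)$ with $\chi(r)=r^2$ on $[-1,1]$, and let $C_0=\|\chi\|_A$. On $\Omega$ we have $|x|^2=\sum c_j\chi(\theta_j\cdot x)$, so the $\F_0$-norm of $|x|^2$ is at most $C_0$. Consequently the Gaussian $g=e^{-\delta|x|^2}$ satisfies
\[
 \|1-g\|_{\F_0}\le e^{C_0\delta}-1 .
\]

We have $g=u*u$, where $u>0$ and $u^2$ is the density of $G/\sqrt{8\delta}$. Let $u_0=u\,1_{(R/2)\Omega}$ and $g_0=u_0*u_0$. Then $g_0$ vanishes outside $R\Omega$ and $\|g_0\|_A\le1$. By \eqref{elementary} and Markov's inequality,
\[
 \|g-g_0\|_A\le2\|u-u_0\|_{L^2}\le2\Big(\frac\ell{R\sqrt\delta}\Big)^{1/2}.
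\]
Choose first $\delta=\delta(M)$ and then $R=C_M\ell$ so that $\|1-g_0\|_{\F_0}<1-1/M$. The Neumann series gives $\|1/g_0\|_{\F_0}<M$. By \eqref{sx-identity}, the function $1/g_0$ on $\Omega$ has an extension $h$ with $\|h\|_A<M$. Then $g_0h$ is a cutoff for $(\Omega,R)$ of norm less than $M$.
\end{proof}

For the unit balls $B_p^d$ of the $\ell^p$ norms the logarithm is not needed, and every exponent between $1/2$ and $1$ occurs.

\begin{corollary}
We have $R_M(B_p^d)\eqsim_Md$ for $1\le p\le2$, and $R_M(B_p^d)\eqsim_Md^{1/2+1/p}$ for $2\le p\le\infty$.
\end{corollary}
\begin{proof}
We have $|B_p^d|^{1/d}\eqsim d^{-1/p}$, and $B_p^d$ contains a Euclidean ball of radius $\min(1,d^{1/2-1/p})$. So $\vr(B_p^d)\lesssim\max(1,d^{1/2-1/p})$, and the lower bounds follow from Theorem \ref{thm-convex}. The upper bound for $p\le2$ follows from \eqref{classical}. For $p\ge2$ it follows from \eqref{cube} and the inclusions $B_p^d\subset[-1,1]^d\subset d^{1/p}B_p^d$.
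\end{proof}

\section{Conclusion}

The identity \eqref{sx-identity} is independent of the dimension only because its extensions may spread far beyond the domain. They must reach dilates of order at least $\sqrt d$ for every domain, and of order $d$ for the ball. Two questions remain open. We do not know whether some logarithmic factor is needed in Theorem \ref{thm-convex}. We have also not found the exact limit of $E_s(B^d,d/t)$ for $s>0$, although Theorem \ref{thm-ball} shows that this quantity is of order $(1+t)^se^t$ for large $d$.

\end{document}
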